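\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\newcommand{\ve}[1]{\boldsymbol{#1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\stmt}[1]{\vskip10pt\noindent\textbf{#1}\ }

\begin{document}

\begin{frontmatter}
\title{Conjugate Heavy-tailed Process Regression Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Gaussian process regression (GPR) and $t$-process regression have closed-form marginal and predictive distributions, but for given hyper-parameters their predictors are linear in the responses. We construct a probability model that keeps the closed forms and rejects outliers. Given the regression function, the responses are independent, with polynomial tails of any chosen index up to a logarithmic factor. The exact posterior is the GPR posterior in which each observation has a precision $w(y)$ determined by its own value. The error law must then depend on the regression function. For a positive, bounded and continuous $w$, such a model exists if $y^2w(y)/\log\log|y|$ has lower limit above 2 as $|y|\to\infty$, and does not exist if its upper limit is below 2. We also prove a converse. Suppose that inputs may be repeated and that the kernel is strictly positive definite and connects all inputs, of which there are at least two. Then a weighted best linear unbiased predictor with bounded score and weight functions is the conditional mean for all designs only under mixtures of conjugate models with a random scale. In particular, the inverse multiquadric weights used in robust conjugate methods, with a fixed centre, give the conditional mean in no nontrivial model, while weights larger by a logarithmic factor do.
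\end{abstract}
\end{frontmatter}

\section{Introduction}

Suppose that responses $\ve y_n=(y_1,\ldots,y_n)^T$ are observed at inputs $\ve x_1,\ldots,\ve x_n\in\cX$, and that $y_i$ measures the value of an unknown function at $\ve x_i$. A GPR model treats this function as a Gaussian process $f\sim GP(0,k)$ and sets
\begin{equation}\label{gpr}
y_i=f(\ve x_i)+\epsilon_i,\qquad \epsilon_i\sim N(0,\phi)\ \text{ independently}.
\end{equation}
Put $\ve K_n=(k(\ve x_i,\ve x_j))_{n\times n}$ and $\ve k_u=(k(\ve u,\ve x_1),\ldots,k(\ve u,\ve x_n))^T$. The conditional mean of $f(\ve u)$ is the best linear unbiased predictor (BLUP) $\ve k_u^T(\ve K_n+\phi\ve I_n)^{-1}\ve y_n$; see Rasmussen and Williams (2006). One outlier can move it arbitrarily far.

A robust replacement for (\ref{gpr}) should be a probability model for the responses, should have closed-form marginal and predictive distributions, and should bound the influence of each response. The main existing approaches achieve two of these three aims. Wang, Shi and Lee (2015) sought a robust BLUP through their extended $t$-process regression (eTPR) model. Like the $t$-process of Shah \textit{et al}. (2014), it multiplies the signal and error covariances by one random scale. The closed forms survive, but for given hyper-parameters the predictor is that of GPR. Independent heavy-tailed errors can reject outliers (O'Hagan, 1979), but the posterior then has to be approximated (Jyl\"anki \textit{et al}., 2011; Majal and Chughtai, 2026). Altamirano \textit{et al}. (2024) and Duran-Martin \textit{et al}. (2024) obtained closed forms and bounded influence by replacing the likelihood with a loss. Their predictors are not derived from a model for the data, and a valid marginal likelihood for choosing the kernel is lacking (Ezzerg \textit{et al}., 2025).

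In this paper we show that the three aims are compatible. Let $a$ and $w$ be Borel functions on $R$, called the score and the weight, with $w$ positive and bounded. Put $\ve a_n=(a(y_1),\ldots,a(y_n))^T$ and $\ve W_n=\mathrm{diag}\{w(y_1),\ldots,w(y_n)\}$, and define the \emph{weighted BLUP}
\begin{equation}\label{wblup}
\hat f(\ve u)=\ve k_u^T(\ve I_n+\ve W_n\ve K_n)^{-1}\ve a_n .
\end{equation}
When $a(y)=yw(y)$, this is the usual BLUP with error variance $1/w(y_i)$ for the $i$th response. We give explicit heavy-tailed models under which (\ref{wblup}) is the exact conditional mean and discards extreme responses. We find the critical rate, $2\log\log|y|/y^2$, at which a continuous weight can decay in such a model. For bounded $a$, a strictly positive definite kernel that connects the inputs, and designs with repeated inputs, we determine all models under which (\ref{wblup}) is the conditional mean. The price of robustness is that the errors cannot be additive and independent of $f$.

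The construction rests on a classical fact: the likelihood for the drift of a Brownian motion is Gaussian in shape, whatever the stopping rule. This fact underlies normal priors for the inverse Gaussian distribution (Whitmore, 1986) and for models of response times (Fudenberg \textit{et al}., 2018). Families with quadratic log-likelihoods also arise as limit experiments (Le Cam and Yang, 2000). Our explicit densities use the mixture boundaries of Robbins and Siegmund (1970) and the method of images (Daniels, 1982; Lerche, 1986). The converse is related to the theorem of Diaconis and Ylvisaker (1979), which assumes an exponential family and a linear posterior mean, and to characterizations by linear regressions (Hardin, 1982; Bryc, 2001). Here the predictor may be nonlinear and no form is assumed for the likelihood or the prior. To our knowledge, the regression models, the threshold for the weights and the converse are new.

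Section 2 constructs the error distributions. Section 3 defines the regression model and gives its estimation, prediction, robustness and information consistency. Section 4 gives the converse, and Section 5 discusses limitations. The proofs are collected in the Appendix.

\section{Conjugate heavy-tailed errors}

We begin with an example. Write $N(y;\theta,v)$ for the normal density with mean $\theta$ and variance $v$. For $|y|\le3$, let $v(y)=1$ and $c(y)=1-\exp\{(y^2-9)/2\}$. For $|y|>3$, let $v(y)>1$ solve $y^2=v(9+\log v)$, and let $c(y)=\{9+\log v(y)\}/\{10+\log v(y)\}$. Theorem 2 below shows that
\begin{equation}\label{dens}
p(y|\theta)=c(y)\,N\{y;\theta,v(y)\}
\end{equation}
is a probability density in $y$ for every $\theta$. It has Cauchy tails up to a logarithmic factor, and at $\theta=0$ about 3\% of its mass lies outside $[-3,3]$. As a function of $\theta$, however, it is exactly Gaussian. With the prior $\theta\sim N(0,1)$, single responses $y=3,10,100$ give posterior means $1.50$, $1.01$ and $0.15$. The GPR and eTPR models with equal signal and error variances give $1.5$, $5$ and $50$. One hundred responses equal to 10 give the posterior mean $9.18$. Thus an isolated large value is discounted and a well supported one is accepted, which is the kind of selective shrinkage sought by Wauthier and Jordan (2010).

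In general, we call a probability measure $Q$ on $R$ \emph{conjugate for $(a,w)$} if
\begin{equation}\label{conj}
P_\theta(dy)=\exp\{\theta a(y)-\theta^2w(y)/2\}\,Q(dy)
\end{equation}
has total mass one for every $\theta\in R$. For example, $N(0,\phi)$ is conjugate for $a(y)=y/\phi$ and $w(y)=1/\phi$.

To obtain other examples, imagine an instrument that observes $X_t=\theta t+B_t$, where $B$ is a standard Brownian motion, and reports the slope $Y=X_\tau/\tau$ at a time $\tau$. The fixed time $\tau=1/\phi$ gives a normal error. Suppose instead that the instrument stops at
\begin{equation}\label{stop}
\tau=\inf\{t>0:\ t\ge w(X_t/t)\}.
\end{equation}
If $w$ is small in the tails, an extreme early slope ends the measurement and produces an outlier. The duration $\tau=w(Y)$ can be read from the report, so the likelihood $\exp(\theta X_\tau-\theta^2\tau/2)$ depends on the data only through $Y$. The construction fails if $\tau=0$, and the next result shows that this obstruction is intrinsic.

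\stmt{Theorem 1}\textit{Let $w$ be positive and bounded, and let $a(y)=yw(y)$.}
\begin{itemize}
\item[(i)] \textit{If $w$ is continuous and}
\[
\liminf_{|y|\to\infty}\frac{y^2w(y)}{\log\log|y|}>2,
\]
\textit{then $\tau>0$ almost surely, and the law of $Y$ at $\theta=0$ is conjugate for $(a,w)$.}
\item[(ii)] \textit{If the upper limit of the same ratio is less than 2, either as $y\to+\infty$ or as $y\to-\infty$, then no probability measure is conjugate for $(a,w)$.}
\end{itemize}

Huber's weight $w(y)=\phi^{-1}\min(1,b/|y|)$ satisfies (i). The instrument then stops when $|X_t|=b/\phi$ or $t=1/\phi$, as in a truncated sequential probability ratio test.

We next give weights for which the score tends to zero and the density is explicit. Fix a tail index $\nu>0$, a variance $\phi>0$ and a constant $\gamma>0$ with $\gamma(2/\phi)^{\nu/2}\Gamma(\nu/2)<1$. Let
\[
M(y,v)=\gamma\int_{-\infty}^\infty|z|^{\nu-1}\exp(zy-z^2v/2)\,dz .
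\]
This function increases in $|y|$ and decreases in $v$ from $\infty$ to 0, and $M(0,\phi)<1$. Let $y_0>0$ solve $M(y_0,\phi)=1$. With subscripts on $M$ denoting partial derivatives, define
\begin{equation}\label{vc}
\begin{array}{lll}
v(y)=\phi, & c(y)=1-M(y,\phi), & |y|\le y_0,\\[4pt]
M\{y,v(y)\}=1,\quad & c(y)=M_y^2\{y,v(y)\}/M_{yy}\{y,v(y)\},\quad & |y|>y_0.
\end{array}
\end{equation}

\stmt{Theorem 2}\textit{With $v$ and $c$ given by (\ref{vc}), the following hold.}
\begin{itemize}
\item[(i)] \textit{The function (\ref{dens}) is a probability density in $y$ for every $\theta\in R$. Hence $p(\cdot|0)$ is conjugate for $a(y)=y/v(y)$ and $w(y)=1/v(y)$.}
\item[(ii)] \textit{For fixed $\theta$, as $|y|\to\infty$,}
\[
w(y)\sim\frac{2\nu\log|y|}{y^2},\qquad
p(y|\theta)\sim\gamma\,\frac{(2\nu\log|y|)^{\nu}}{|y|^{\nu+1}} .
\]
\item[(iii)] \textit{For fixed $\theta,\nu$ and $\phi$, $p(\cdot|\theta)$ tends to $N(\theta,\phi)$ in total variation as $\gamma\to0$.}
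\end{itemize}

For $\nu=1$ we have $M(y,v)=\gamma(2\pi/v)^{1/2}\exp\{y^2/(2v)\}$. The opening example has $\nu=\phi=1$ and $2\pi\gamma^2=e^{-9}$.

These families are not location families, and this cannot be avoided.

\stmt{Proposition 1}\textit{If the family (\ref{conj}) satisfies $P_\theta(\cdot)=Q(\cdot-\theta)$ for all $\theta$, then $Q$ is normal, and $a$ agrees almost everywhere with a nonconstant affine function.}

\section{Conjugate process regression models}

Let $Q$ be conjugate for $(a,w)$, and let $k$ be any covariance kernel. The conjugate process regression (CPR) model is
\begin{equation}\label{cpr}
f\sim GP(0,k),\qquad y_i|f\sim P_{f(\ve x_i)}\ \text{ independently}.
\end{equation}
It defines one stochastic process for all sample sizes and designs. The weights are centred at the prior mean, which we take to be zero.

\stmt{Proposition 2}\textit{Under (\ref{cpr}), the density of $\ve y_n$ with respect to the product measure $Q^n$ is}
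\begin{equation}\label{lik}
\ell_n=|\ve I_n+\ve W_n\ve K_n|^{-1/2}\exp\{\ve a_n^T\ve K_n(\ve I_n+\ve W_n\ve K_n)^{-1}\ve a_n/2\}.
\end{equation}
\textit{Moreover $f|\ve y_n\sim GP(\hat f,\hat k)$, where $\hat f$ is the weighted BLUP (\ref{wblup}) and}
\begin{equation}\label{cov}
\hat k(\ve u,\ve u')=k(\ve u,\ve u')-\ve k_u^T(\ve I_n+\ve W_n\ve K_n)^{-1}\ve W_n\ve k_{u'} .
\end{equation}

\subsection{Parameter estimation for CPR}

For the family of Theorem 2, the marginal density with respect to Lebesgue measure is
\[
p(\ve y_n)=\Big\{\prod_{i=1}^nc(y_i)\Big\}\,N_n\big[\ve y_n;\ve 0,\ \ve K_n+\mathrm{diag}\{v(y_1),\ldots,v(y_n)\}\big],
\]
where $N_n$ denotes the $n$-variate normal density. If the kernel depends on hyper-parameters $\ve\beta$, their maximum likelihood (ML) estimate maximizes (\ref{lik}). The measure $Q$ does not involve $\ve\beta$, so it need not be computed. Any GPR program that accepts unequal error variances therefore fits the kernel of a CPR model, by taking $a(y_i)/w(y_i)$ as responses and $1/w(y_i)$ as variances.

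\subsection{Predictive distribution}

By Proposition 2, $f(\ve u)$ given $\ve y_n$ is normal with mean $\hat f(\ve u)$ and variance $\hat k(\ve u,\ve u)$. For the family of Theorem 2, a new response at $\ve u$ has the heavy-tailed density
\[
p(y|\ve y_n)=c(y)\,N\{y;\hat f(\ve u),\ \hat k(\ve u,\ve u)+v(y)\}.
\]

The centre of the weights may also follow the data. Let $m_i$ be any function of $y_1,\ldots,y_{i-1}$, such as the current prediction of $f(\ve x_i)$. Suppose that, given $f$ and the earlier responses, $y_i-m_i$ has the law $P_{f(\ve x_i)-m_i}$. The likelihood is again Gaussian in $f$, and for $a(y)=yw(y)$ the posterior is that of GPR with error variances $1/w(y_i-m_i)$. Hence a filter that weights each prediction error, like that of Duran-Martin \textit{et al}. (2024), is exact for this model whenever its weight satisfies Theorem 1(i). This version depends on the order of the data.

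\subsection{Robust properties}

For $O\subset\{1,\ldots,n\}$, let $\hat f_{-O}$ be the weighted BLUP computed without the responses in $O$.

\stmt{Proposition 3}\textit{Keep the inputs and the responses outside $O$ fixed.}
\begin{itemize}
\item[(i)] \textit{For all values of the responses in $O$,}
\[
\hat f(\ve u)-\hat f_{-O}(\ve u)=\sum_{i\in O}\hat k(\ve u,\ve x_i)\{a(y_i)-w(y_i)\hat f_{-O}(\ve x_i)\},
\]
\textit{and $\hat k(\ve u,\ve x_i)^2\le k(\ve u,\ve u)k(\ve x_i,\ve x_i)$. Their joint influence is thus bounded if $a$ is bounded.}
\item[(ii)] \textit{Suppose that $a(y)$ and $w(y)$ tend to zero as $|y|\to\infty$, as in Theorem 2. If $|y_i|\to\infty$ for all $i\in O$, then $\hat f$, $\hat k$ and $\ell_n$ converge to the corresponding quantities for the data with $O$ deleted. If $\ve\beta$ ranges over a compact set on which $\ve K_n$ is continuous, every limit point of the ML estimates is an ML estimate for the reduced data.}
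\end{itemize}

\subsection{Information consistency}

Let $\|\cdot\|_k$ be the norm of the reproducing kernel Hilbert space of $k$. Let $p(\ve y_n|f_0)$ be the density of the responses under (\ref{cpr}) when $f=f_0$. The bound of Seeger \textit{et al}. (2008) for GPR carries over with the same constants.

\stmt{Proposition 4}\textit{If $w\le1/\phi$ and $\|f_0\|_k<\infty$, then for every $\ve y_n$, with densities taken with respect to $Q^n$,}
\[
\log\frac{p(\ve y_n|f_0)}{p(\ve y_n)}\le\frac12\|f_0\|_k^2+\frac12\log|\ve I_n+\phi^{-1}\ve K_n| .
\]
\textit{Consequently, if $E\log|\ve I_n+\phi^{-1}\ve K_n|=o(n)$, with the expectation taken over the inputs, the expected Kullback--Leibler distance from $p(\cdot|f_0)$ to $p(\cdot)$ is $o(n)$.}

\section{Characterization of models with a robust BLUP}

We now drop the assumptions that $f$ is Gaussian and that the errors are independent. A \emph{general process regression model} consists of random probability measures $R_{\ve x}$ on the real line, $\ve x\in\cX$, with an arbitrary joint law, and integrable random variables $f(\ve x)$, each a function of $R_{\ve x}$. Given the outcome of the underlying probability space, the responses are drawn independently, from $R_{\ve x}$ when the input is $\ve x$. Hidden factors may therefore make the errors dependent, as in the eTPR model. We call the model \emph{trivial} if every $f(\ve x)$ is zero almost surely.

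We say that the weighted BLUP is \emph{exact} if it equals $E\{f(\ve u)|\ve y_n\}$ almost surely, for every $\ve u$, every $n\ge1$ and all inputs $\ve x_1,\ldots,\ve x_n$, with repetitions allowed. We use the following condition.

\vskip6pt\noindent
(A) The set $\cX$ has at least two points, $k$ is strictly positive definite, and $\cX$ cannot be divided into two nonempty parts with $k=0$ between them.

\vskip6pt\noindent
The squared exponential and Mat\'ern kernels satisfy (A), with or without an added linear kernel.

\stmt{Theorem 3}\textit{Assume (A), and let $a$ and $w>0$ be bounded. In a general process regression model, the weighted BLUP is exact if and only if there are a $\sigma$-field $\cB$, a $\cB$-measurable variable $r\ge0$ and $\cB$-measurable probability measures $Q_{\ve x}$ with the following properties.}
\begin{itemize}
\item[(i)] \textit{Given $\cB$, $f\sim GP(0,rk)$.}
\item[(ii)] \textit{For each $\ve x$, almost surely on $\{r>0\}$, $Q_{\ve x}$ is conjugate for $(a/r,w/r)$ and}
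\[
R_{\ve x}(dy)=\exp\Big[\frac{f(\ve x)a(y)-f(\ve x)^2w(y)/2}{r}\Big]Q_{\ve x}(dy).
\]
\item[(iii)] \textit{For each $\ve x$, almost surely on $\{r=0\}$, $R_{\ve x}$ is carried by $\{y:a(y)=0\}$.}
\end{itemize}

Thus the single random scale of the eTPR model is the only freedom left in the prior, and the bounded influence has to come from conjugate errors. Only a first moment of $f$ is assumed. The requirement of two inputs is needed. With one input and $w=1$, a Dirichlet process whose base measure gives $a$ mean zero makes (\ref{wblup}) exact for a suitable $k$, although $f=\int a\,dR_{\ve x}$ is bounded.

\stmt{Corollary 1}\textit{Assume (A), and let $a$ and $w>0$ be bounded.}
\begin{itemize}
\item[(i)] \textit{If $a^2/w$ is bounded, the weighted BLUP is exact only in trivial models. The same holds if $a(y)=yw(y)$ and $y^2w(y)=o(\log\log|y|)$ in at least one tail.}
\item[(ii)] \textit{If $a(y)=yw(y)$, $w$ is continuous and $\liminf_{|y|\to\infty}y^2w(y)/\log\log|y|>0$, the weighted BLUP is exact in some nontrivial model. If this lower limit is infinite, $r$ may have any law on $(0,\infty)$ with $E\sqrt r<\infty$.}
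\end{itemize}

Part (i) covers the ordinary BLUP applied to Winsorized responses, for which $w$ is constant. It also covers the method of Altamirano \textit{et al}. (2024) with inverse multiquadric weights and the fixed centre zero. There $w(y)\propto(1+y^2/b^2)^{-1}$ and $a(y)/w(y)=y+O(1)$, so $a^2/w$ is bounded. Part (ii) covers the weights of Theorem 2, which are larger in the tails only by a logarithmic factor. Taking $r$ to be inverse gamma gives a model in which $f$ is an extended $t$-process and the exact predictor rejects outliers.

\section{Concluding remarks}

Heavy tails and rejection of outliers are compatible with exact Gaussian updating. The resulting model has a marginal likelihood and costs the same as GPR to fit. Under condition (A), its mixtures are the only models with an exact weighted BLUP of bounded score.

There are limitations. In a CPR model, $f(\ve x)$ is the weighted mean $E\{a(y)|f\}/E\{w(y)|f\}$, which need not be the mean of the response. If the data come from an additive model, a weighted BLUP with a fixed centre is in general biased, so the interval on which $w$ is constant should cover the plausible responses. The densities of Theorem 2 fall to zero and jump at $\pm y_0$. This affects neither prediction nor estimation of the kernel, but it would affect ML estimation of $\phi$, $\gamma$ and $\nu$. Theorem 1 leaves the borderline weights undecided, and Theorem 3 does not treat unbounded scores. We have not compared the methods by simulation.

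\section*{Appendix}

For a measure $Q$ and a function $g$, write $Q(g)=\int g\,dQ$. The supremum norm is denoted by $\|\cdot\|$.

\stmt{Proof of Theorem 1:}(i) Take $\theta=0$. Choose $\delta>0$ and $y_1$ such that
\[
w(y)\ge(2+2\delta)\,y^{-2}\log\log|y|\qquad(|y|\ge y_1),
\]
with $y_1$ so large that the right side decreases in $|y|$. By the law of the iterated logarithm, almost surely for all small $t$,
\[
|X_t/t|\le\bar y_t=\{(2+\delta)t^{-1}\log\log(1/t)\}^{1/2}.
\]
For such $t$,
\[
w(X_t/t)\ge\min\Big\{\min_{|y|\le y_1}w(y),\ \frac{2+2\delta}{2+\delta}\cdot\frac{\log\log\bar y_t}{\log\log(1/t)}\cdot t\Big\}.
\]
This exceeds $t$ when $t$ is small, because $\log\log\bar y_t/\log\log(1/t)\to1$. Hence $0<\tau\le\|w\|$. By continuity, $\tau=w(Y)$, and so $X_\tau=Yw(Y)=a(Y)$. Optional stopping at the bounded time $\tau$ gives
\[
E\exp\{\theta a(Y)-\theta^2w(Y)/2\}=E\exp(\theta X_\tau-\theta^2\tau/2)=1
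\]
for every $\theta$.

(ii) By reflection it suffices to treat $y\to+\infty$. Put $L(y)=y^2w(y)$. Choose $\kappa\in(0,1)$ and a large $y_1$ such that $L(y)\le2\kappa\log\log y$ and $y/(2\log\log y)\ge\sqrt y$ for $y>y_1$. Suppose that $Q$ is conjugate, and put $e_\theta(y)=\exp\{\theta a(y)-\theta^2w(y)/2\}$. Then $e_\theta(y)\le\exp\{L(y)/2\}$, and $e_\theta(y)\to0$ as $\theta\to\infty$ for each $y$. For $\theta>0$, let
\[
A_\theta=\{y>y_1:\ \theta/2<y<\theta L(y)\}.
\]
Outside $A_\theta$, $e_\theta$ is bounded uniformly in $\theta$. Indeed, $e_\theta(y)\le1$ if $y\le\theta/2$, and $e_\theta(y)\le\exp(y_1^2\|w\|/2)$ if $0<y\le y_1$. If $y>0$ and $y\ge\theta L(y)$, then $\theta a(y)=\theta L(y)/y\le1$, so $e_\theta(y)\le e$. Since $Q(e_\theta)=1$, dominated convergence gives a $\theta_0>e$ such that
\[
\frac12\le\int_{A_\theta}e_\theta\,dQ\le\int_{A_\theta}(\log y)^\kappa\,Q(dy)\qquad(\theta\ge\theta_0).
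\]
Integrate this inequality over $[\theta_0,\infty)$ against $d\theta/(\theta\log\theta)$. The left side is infinite. On the right, $y\in A_\theta$ implies $\sqrt y\le y/(2\log\log y)<\theta<2y$. By Tonelli's theorem, the right side is at most
\[
\sup_{y>y_1}\ (\log y)^\kappa\,\frac{2\log(4\log\log y)}{\log y}<\infty ,
\]
a contradiction. $\sharp$

\stmt{Proof of Theorem 2:}We begin with (ii). Put $s=y/\sqrt v$ and $G(s)=\int|z|^{\nu-1}\exp(zs-z^2/2)\,dz$, so that $M(y,v)=\gamma v^{-\nu/2}G(s)$. Completing the square shows that, as $s\to\infty$,
\begin{equation}\label{Gasym}
G^{(j)}(s)\sim\sqrt{2\pi}\,s^{\nu-1+j}e^{s^2/2},\qquad j=0,1,2.
\end{equation}
Let $y\to\infty$ along the curve $M=1$. Then $v\to\infty$, since $M(y,v)\to\infty$ for bounded $v$. Hence $G(s)=v^{\nu/2}/\gamma\to\infty$, and (\ref{Gasym}) gives $s^2\sim\nu\log v$. As $y^2=s^2v$, it follows that $y^2w(y)=s^2\sim2\nu\log y$. On this curve $c(y)=G'(s)^2/\{G(s)G''(s)\}\to1$, and
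\[
N(y;0,v)=(2\pi v)^{-1/2}e^{-s^2/2}\sim\gamma v^{-(\nu+1)/2}s^{\nu-1}=\gamma\,s^{2\nu}y^{-\nu-1}.
\]
Finally, $p(y|\theta)/p(y|0)=\exp\{\theta a(y)-\theta^2w(y)/2\}\to1$. The left tail follows by symmetry.

For (i), let $n_t(\xi)=N(\xi;0,t)$, and define
\begin{align*}
U(\xi,t)&=n_t(\xi)-\gamma\int|z|^{\nu-1}n_t(\xi-z)\,dz=n_t(\xi)\{1-M(\xi/t,1/t)\},\\
H(\xi,t)&=\exp(\theta\xi-\theta^2t/2).
\end{align*}
Then $U_t=U_{\xi\xi}/2$ and $H_t=-H_{\xi\xi}/2$. For $0<t\le1/\phi$, let $y(t)>0$ solve $M\{y(t),1/t\}=1$, and put $b(t)=t\,y(t)$. The function $b$ is smooth, and $U$ is positive for $|\xi|<b(t)$ and zero at $\xi=\pm b(t)$. Set
\[
J(t)=\int_{-b(t)}^{b(t)}U(\xi,t)H(\xi,t)\,d\xi .
\]
By the first part of the proof, $b(t)=s\sqrt t$ with $s^2\sim\nu\log(1/t)$ as $t\to0$. The substitution $\xi=\zeta\sqrt t$ gives
\[
J(t)=\int_{-s}^sn_1(\zeta)\{1-\gamma t^{\nu/2}G(\zeta)\}H(\zeta\sqrt t,t)\,d\zeta .
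\]
On the range of integration, the factor in braces lies in $[0,1]$, and $H\to1$ uniformly because $b(t)\to0$. Thus $J(t)\to1$ as $t\to0$.

Since $U$ vanishes at both ends of the interval,
\[
J'(t)=\frac12\int_{-b}^{b}(U_{\xi\xi}H-UH_{\xi\xi})\,d\xi=\frac12\big[U_\xi H\big]_{-b}^{b}
=-\frac{M_y\{y(t),1/t\}}{2t}\sum_{\pm}n_t(\pm b)H(\pm b,t).
\]
Now $n_t(ty)H(ty,t)=t^{-1}N(y;\theta,1/t)$. Integrating $J'$ over $(0,1/\phi]$ therefore gives
\[
1=\int_{-y_0}^{y_0}\{1-M(y,\phi)\}N(y;\theta,\phi)\,dy
+\sum_\pm\int_0^{1/\phi}\frac{M_y\{y(t),1/t\}}{2t^2}\,N\{\pm y(t);\theta,1/t\}\,dt .
\]
In the last integral substitute $t=1/v(y)$ for $y>y_0$. Because $M_v=-M_{yy}/2$, we have $v'(y)=2M_y/M_{yy}$ and $|dt|=2t^2(M_y/M_{yy})\,dy$. The sum becomes $\int_{|y|>y_0}c(y)N\{y;\theta,v(y)\}\,dy$. Since $c\ge0$, this proves (i).

For (iii), fix $y$. As $\gamma\to0$, eventually $v(y)=\phi$, and $c(y)\to1$. The claim follows from Scheff\'e's lemma. $\sharp$

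\stmt{Proof of Proposition 1:}By (\ref{conj}), $Q$ is equivalent to each of its translates, so it has a density $q$ that is positive almost everywhere. For each $\theta$ and almost every $y$,
\[
\log q(y-\theta)-\log q(y)=\theta a(y)-\theta^2w(y)/2 .
\]
By Fubini's theorem, there is a $y$ for which this holds for almost every $\theta$. Hence $\log q$ agrees almost everywhere with a quadratic polynomial, and $Q$ is normal. The display then identifies $a$. $\sharp$

\stmt{Proof of Proposition 2:}Fix $\ve y_n$, and write $a_i=a(y_i)$, $w_i=w(y_i)$, $z_i=a_i/w_i$ and $f_i=f(\ve x_i)$. The density of $\ve y_n$ given $f$, with respect to $Q^n$, is
\[
\prod_{i=1}^n\exp(a_if_i-w_if_i^2/2)=\prod_{i=1}^n\frac{N(z_i;f_i,1/w_i)}{N(z_i;0,1/w_i)} .
\]
As a function of $f$, this is proportional to a GPR likelihood with responses $z_i$ and variances $1/w_i$. The GPR formulas give (\ref{wblup}) and (\ref{cov}), since $(\ve K_n+\ve W_n^{-1})^{-1}=(\ve I_n+\ve W_n\ve K_n)^{-1}\ve W_n$. Integration over $f$ gives
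\[
\ell_n=N_n(\ve z;\ve 0,\ve K_n+\ve W_n^{-1})/N_n(\ve z;\ve 0,\ve W_n^{-1}).
\]
This equals (\ref{lik}), because $\ve W_n-(\ve K_n+\ve W_n^{-1})^{-1}=\ve W_n\ve K_n(\ve I_n+\ve W_n\ve K_n)^{-1}\ve W_n$. $\sharp$

\stmt{Proof of Proposition 3:}(i) Take the posterior based on the responses outside $O$ as a prior, and put $g=f-\hat f_{-O}$. The remaining likelihood is proportional to
\[
\exp\Big[\sum_{i\in O}\{a_i-w_i\hat f_{-O}(\ve x_i)\}g(\ve x_i)-\frac12\sum_{i\in O}w_ig(\ve x_i)^2\Big].
\]
The quadratic terms turn the prior for $g$ into $GP(0,\hat k)$. The linear terms then shift its mean by the stated sum. The inequality follows from the Cauchy--Schwarz inequality and $\hat k(\ve u,\ve u)\le k(\ve u,\ve u)$.

(ii) We have $|\ve I_n+\ve W_n\ve K_n|\ge1$ whenever all $w_i\ge0$. Hence (\ref{wblup}), (\ref{lik}) and (\ref{cov}) are continuous in $(a_i,w_i)$ up to $w_i=0$, jointly with $\ve K_n$. Setting $a_i=w_i=0$ deletes the $i$th response. The convergence of $\ell_n$ is therefore uniform on the compact set of hyper-parameters, which gives the last claim. $\sharp$

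\stmt{Proof of Proposition 4:}The function $\hat f$ maximizes
\[
\sum_{i=1}^n\{a_ig(\ve x_i)-w_ig(\ve x_i)^2/2\}-\|g\|_k^2/2
\]
over $g$, and the maximum is the exponent in (\ref{lik}). Comparison with $g=f_0$ gives
\[
\log p(\ve y_n|f_0)-\log\ell_n\le\tfrac12\|f_0\|_k^2+\tfrac12\log|\ve I_n+\ve K_n^{1/2}\ve W_n\ve K_n^{1/2}| .
\]
Now use $w_i\le1/\phi$, and take expectations for the last claim. $\sharp$

\vskip10pt
The proof of Theorem 3 uses two lemmas. In both we assume (A), that $a$ and $w>0$ are bounded, and that the weighted BLUP is exact. Inputs are written without bold type.

Take $n$ responses at the single input $x$. Exactness gives
\[
E\{f(x)|\ve y_n\}=\frac{\sum_ia(y_i)}{1/k(x,x)+\sum_iw(y_i)} .
\]
The infinite sequence of responses determines $R_x$, and hence $f(x)$. The law of large numbers and martingale convergence show that, almost surely,
\begin{equation}\label{ident}
f(x)=R_x(a)/m_x,\qquad\text{where } m_x=R_x(w)>0 .
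\end{equation}
We use (\ref{ident}) as the definition of $f(x)$ as a function of $R_x$. Put $\psi_x=a-f(x)w$. Then $R_x(\psi_x)=0$ and $R_x(|\psi_x|)\le2\|a\|$.

Fix a finite set $S\subset\cX$ of at least two points on which the graph $\{k(x,z)\ne0\}$ is connected. By (A), every finite set lies in such a set. Let $\ve K_S$ be the kernel matrix on $S$, and put
\[
\ve\Lambda=\ve K_S^{-1},\qquad \ve f_S=(f(x))_{x\in S},\qquad Z_x=(\ve\Lambda\ve f_S)_x .
\]
Let $\cA$ be the algebra of functions
\[
F=\Psi\{R_{x_1}(g_1),\ldots,R_{x_l}(g_l)\},
\]
where $x_i\in S$, the $g_i$ are bounded Borel functions, the arguments include every $m_x$ with $x\in S$, and $\Psi$ is smooth where all the $m_x$ are positive. Let $\cA_0$ be the ideal of those $F$ for which, for some $\varepsilon>0$, $\Psi$ vanishes whenever $\min_xm_x<\varepsilon$. Members of $\cA_0$ are bounded.

Define $D_xF$ as the derivative of $F$ at $t=0$ when $R_x$ is replaced by the probability measure $(1+t\psi_x)R_x$. Thus $D_x$ obeys the chain rule, and
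\[
D_xR_x(g)=R_x(g\psi_x)=R_x(ga)-f(x)R_x(gw),\qquad D_xR_z(g)=0\quad(z\ne x).
\]
It maps each of $\cA$ and $\cA_0$ into itself. For $x\ne z$, the operators $D_x$ and $D_z$ commute, because $D_xR_x(g)$ depends only on $R_x$. Differentiating (\ref{ident}) gives
\begin{equation}\label{rx}
D_xf(x)=r_x,\qquad\text{where } r_x=R_x(\psi_x^2)/m_x\ge0 .
\end{equation}

\stmt{Lemma 1}\textit{For $x\in S$ and $F\in\cA_0$, we have $E(Z_xF)=E(D_xF)$.}

\stmt{Proof:}Take inputs $x_1,\ldots,x_l$ in $S$. By (\ref{wblup}), $\hat f=\sum_i\alpha_ik(\cdot,x_i)$ with $\alpha_i=a(y_i)-w(y_i)\hat f(x_i)$. Hence $(\ve\Lambda\hat{\ve f}_S)_x=\sum_{i:x_i=x}\alpha_i$. By exactness,
\[
E\Big[Z_x-\sum_{i:x_i=x}\psi_x(y_i)\ \Big|\ y_1,\ldots,y_l\Big]=0 .
\]
Multiply by $\prod_ig_i(y_i)$ and take the expectation, conditioning first on the measures $R_z$. This gives the identity for $F=\prod_iR_{x_i}(g_i)$, and by linearity for all polynomials $\Psi$.

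If $F\in\cA_0$, then $\Psi$ extends by zero to a smooth function on a compact box that contains the range of its arguments. There it is a limit of polynomials in the $C^1$ norm. Since $Z_x$ is integrable and $|R_x(g\psi_x)|\le2\|a\|\|g\|$, the identity passes to the limit. $\sharp$

\stmt{Lemma 2}\textit{The variables $r_x$, $x\in S$, are almost surely equal.}

\stmt{Proof:}Let $x\ne z$ and $F\in\cA_0$. By (\ref{rx}), $D_xZ_z=\Lambda_{zx}r_x$. Applying Lemma 1 to $D_xF$ and then to $Z_zF$, we obtain
\[
E(D_zD_xF)=E(Z_zD_xF)=E(Z_xZ_zF)-\Lambda_{zx}E(r_xF).
\]
The left side is symmetric in $x$ and $z$, so $\Lambda_{xz}E\{(r_x-r_z)F\}=0$.

Let $\chi$ be a smooth function with values in $[0,1]$, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. Put $\chi_\varepsilon=\prod_{x\in S}\chi(m_x/\varepsilon)$. Taking $F=(r_x-r_z)\chi_\varepsilon$ and letting $\varepsilon\to0$ shows that $r_x=r_z$ almost surely whenever $\Lambda_{xz}\ne0$. The graph $\{\Lambda_{xz}\ne0\}$ is connected, since otherwise $\ve\Lambda$, and hence $\ve K_S$, would be block diagonal. $\sharp$

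\stmt{Proof of Theorem 3:}Suppose first that (i)--(iii) hold, and condition on $\cB$. On $\{r>0\}$, the calculation in Proposition 2 applies with kernel $rk$, score $a/r$ and weight $w/r$. It makes no difference that the measure $Q_x$ varies with $x$. The factors $r$ cancel, and the posterior mean is (\ref{wblup}). On $\{r=0\}$, both $f$ and (\ref{wblup}) vanish. Thus $E\{f(u)|\ve y_n,\cB\}=\hat f(u)$, and the weighted BLUP is exact.

Conversely, suppose that it is exact. By Lemma 2, all the $r_x$, $x\in\cX$, agree almost surely with one variable $r$. On $\{r>0\}$, define the finite measures
\begin{equation}\label{untilt}
Q_x(dy)=\exp\big[-\{f(x)a(y)-f(x)^2w(y)/2\}/r\big]R_x(dy).
\end{equation}
On $\{r=0\}$, let $Q_x$ be the unit mass at zero. Let $\cB$ be generated by $r$ and all the $Q_x$.

\vskip6pt\noindent
\textit{Step 1: $D_x$ leaves $r$ and the measures (\ref{untilt}) fixed.} Fix $S$ as above and $x\in S$. Choose $z\in S$ with $z\ne x$, and use $r_z$ as the version of $r$ in (\ref{untilt}). Then $D_xr=0$. For bounded $g$ and $x'\ne x$, $D_xQ_{x'}(g)=0$, because $Q_{x'}$ depends only on $R_{x'}$ and $R_z$. By (\ref{rx}),
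\[
D_xQ_x(g)=(1-r_x/r_z)\,Q_x(g\psi_x),
\]
which is zero almost surely on $\{r>0\}$.

\vskip6pt\noindent
\textit{Step 2: a conditional Stein identity.} Let $G$ be a smooth function with compact support on $R^S$. Let $H=H(r,q_1,\ldots,q_l)$, where each $q_j$ has the form $Q_{x'}(g)$ with $x'\in S$ and $g$ bounded. Here $H$ is smooth and bounded, has bounded derivatives, and vanishes unless $r$ lies in a fixed compact subset of $(0,\infty)$.

Lemma 1 holds for $F=G(\ve f_S)H\chi_\varepsilon$. To see this, replace the exponential in (\ref{untilt}) by its Taylor polynomials, which gives members of $\cA_0$. Where $m_{x'}\ge\varepsilon$ for all $x'\in S$ and $r$ lies in the compact set, the quantities $f(x')$, $1/r$ and their $D_x$-derivatives are bounded, as are $a$ and $w$. The approximations and their $D_x$-derivatives therefore converge uniformly.

Next we remove the factor $\chi_\varepsilon$. By the Cauchy--Schwarz inequality,
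\[
|D_xm_x|^2=R_x(w\psi_x)^2\le R_x(w^2)R_x(\psi_x^2)\le\|w\|\,r_xm_x^2 .
\]
Hence
\[
|D_x\chi_\varepsilon|\le2\|\chi'\|(\|w\|r_x)^{1/2}\,I(m_x\le2\varepsilon).
\]
This is almost surely bounded by a constant where $H\ne0$, and it tends to zero as $\varepsilon\to0$. By dominated convergence, (\ref{rx}) and Step 1,
\begin{equation}\label{stein}
E\{Z_xG(\ve f_S)H\}=E\{r\,\partial_xG(\ve f_S)H\}.
\end{equation}

\vskip6pt\noindent
\textit{Step 3: the event $\{r=0\}$.} The argument of Step 2 also gives (\ref{stein}) for $H=H_0(r/\delta)$, where $H_0$ is smooth with compact support and $H_0(0)=1$. No approximation of (\ref{untilt}) is needed in this case. Letting $\delta\to0$ gives
\[
E\{Z_xG(\ve f_S)I(r=0)\}=0
\]
for every $G$. As $Z_x$ is a function of $\ve f_S$, it vanishes almost surely on $\{r=0\}$. This holds for all $x\in S$, so $\ve f_S=\ve 0$ on that event. There $\psi_x=a$, and (\ref{rx}) gives $R_x(a^2)=0$. This proves (iii), and (i) on $\{r=0\}$.

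\vskip6pt\noindent
\textit{Step 4: the event $\{r>0\}$.} Let $\mu$ be the conditional law of $\ve f_S$ given $r$ and $(Q_x)_{x\in S}$. Apply (\ref{stein}) to a countable family of functions $G$ that is $C^1$-dense among those supported in each ball. Almost surely on $\{r>0\}$,
\[
\int\{(\ve\Lambda\ve\theta)_xG(\ve\theta)-r\,\partial_xG(\ve\theta)\}\,\mu(d\ve\theta)=0
\]
for all $x\in S$ and all smooth $G$ with compact support. Thus the measure $\exp\{\ve\theta^T\ve\Lambda\ve\theta/(2r)\}\mu(d\ve\theta)$ has zero distributional gradient, and is a multiple of Lebesgue measure. Hence $\mu=N(\ve 0,r\ve K_S)$. Since $S$ can be chosen to contain any finite set, a monotone class argument gives (i).

The formula in (ii) is (\ref{untilt}) rewritten. It remains to check conjugacy. On $\{r>0\}$, the function
\[
\theta\mapsto\int\exp\big[\{\theta a(y)-\theta^2w(y)/2\}/r\big]Q_x(dy)
\]
is $\cB$-measurable and continuous. It equals one at $\theta=f(x)$, because $R_x$ is a probability measure. Given $\cB$, $f(x)$ has a positive density on the real line. The function therefore equals one for almost every $\theta$, and so for every $\theta$. The case $\theta=0$ shows that $Q_x$ is a probability measure. $\sharp$

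\stmt{Proof of Corollary 1:}(i) In a nontrivial model with an exact weighted BLUP, $P(r>0)>0$. By Theorem 3, some measure is then conjugate for $(a/r,w/r)$ for some constant $r>0$. If $a^2/w$ is bounded, the integrand $\exp[\{\theta a-\theta^2w/2\}/r]$ is at most the bounded function $\exp\{a^2/(2rw)\}$, and it tends to zero as $\theta\to\infty$. Its integral tends to zero, contradicting conjugacy. The second case contradicts Theorem 1(ii) applied to $w/r$.

(ii) Choose a constant $r>0$ smaller than half the lower limit. Theorem 1(i) gives a measure that is conjugate for $(a/r,w/r)$. Use it as $Q_x$ for every $x$, and define $f$ and $R_x$ as in Theorem 3. Differentiating the conjugacy identity in $\theta$ gives $f(x)=R_x(a)/R_x(w)$, so this is a general process regression model. By Theorem 3, its weighted BLUP is exact. If the lower limit is infinite, the stopping rule (\ref{stop}) for $w/r$ supplies such a measure for every $r>0$, measurably in $r$. We may then let $r$ be random, and $E\sqrt r<\infty$ makes $f$ integrable. $\sharp$

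\section*{References}

\begin{enumerate}
\item Altamirano, M., Briol, F.-X. and Knoblauch, J. (2024), Robust and conjugate Gaussian process regression. \textit{Proceedings of the 41st International Conference on Machine Learning}.

\item Bryc, W. (2001), Stationary random fields with linear regressions. \textit{Annals of Probability}, 29, 504--519.

\item Daniels, H. E. (1982), Sequential tests constructed from images. \textit{Annals of Statistics}, 10, 394--400.

\item Diaconis, P. and Ylvisaker, D. (1979), Conjugate priors for exponential families. \textit{Annals of Statistics}, 7, 269--281.

\item Duran-Martin, G., Altamirano, M., Shestopaloff, A. Y., S\'anchez-Betancourt, L., Knoblauch, J., Jones, M., Briol, F.-X. and Murphy, K. (2024), Outlier-robust Kalman filtering through generalised Bayes. arXiv:2405.05646.

\item Ezzerg, A., Bogunovic, I. and Knoblauch, J. (2025), Robust Bayesian optimisation with unbounded corruptions. arXiv:2511.15315.

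\item Fudenberg, D., Strack, P. and Strzalecki, T. (2018), Speed, accuracy, and the optimal timing of choices. \textit{American Economic Review}, 108, 3651--3684.

\item Hardin, C. D. (1982), On the linearity of regression. \textit{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 61, 293--302.

\item Jyl\"anki, P., Vanhatalo, J. and Vehtari, A. (2011), Robust Gaussian process regression with a Student-$t$ likelihood. \textit{Journal of Machine Learning Research}, 12, 3227--3257.

\item Le Cam, L. and Yang, G. L. (2000), \textit{Asymptotics in Statistics: Some Basic Concepts}, 2nd edition. Springer.

\item Lerche, H. R. (1986), \textit{Boundary Crossing of Brownian Motion}. Lecture Notes in Statistics 40, Springer.

\item Majal, A. and Chughtai, A. H. (2026), Variational outlier-robust Gaussian process regression with generative modeling. arXiv:2608.16606.

\item O'Hagan, A. (1979), On outlier rejection phenomena in Bayes inference. \textit{Journal of the Royal Statistical Society B}, 41, 358--367.

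\item Rasmussen, C. E. and Williams, C. K. I. (2006), \textit{Gaussian Processes for Machine Learning}. MIT Press.

\item Robbins, H. and Siegmund, D. (1970), Boundary crossing probabilities for the Wiener process and sample sums. \textit{Annals of Mathematical Statistics}, 41, 1410--1429.

\item Seeger, M. W., Kakade, S. M. and Foster, D. P. (2008), Information consistency of nonparametric Gaussian process methods. \textit{IEEE Transactions on Information Theory}, 54, 2376--2382.

\item Shah, A., Wilson, A. G. and Ghahramani, Z. (2014), Student-$t$ processes as alternatives to Gaussian processes. \textit{Proceedings of the 17th International Conference on Artificial Intelligence and Statistics}, 877--885.

\item Wang, Z., Shi, J. Q. and Lee, Y. (2015), Extended T-process regression models. arXiv:1511.03402.

\item Wauthier, F. L. and Jordan, M. I. (2010), Heavy-tailed process priors for selective shrinkage. \textit{Advances in Neural Information Processing Systems}, 23, 2406--2414.

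\item Whitmore, G. A. (1986), Normal-gamma mixtures of inverse Gaussian distributions. \textit{Scandinavian Journal of Statistics}, 13, 211--220.
\end{enumerate}

\end{document}
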